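# The G-Formula for Sampled Functional Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying (2024) defines the target distribution of a functional longitudinal study as a limit of g-formulas over finer and finer time partitions. Each of these formulas conditions on whole segments of the treatment and confounder paths. We ask for which treatment regimes the segments can be replaced by readings at the partition points, as in an ordinary discrete-time analysis.

Under intervenability and two-sided positivity, the discrete-time weights converge for every data law if and only if a sum of squared Hellinger distances, determined by the regime alone, tends to zero. Every regime dominated by a Markov law qualifies. Smooth regimes can fail badly: in a randomized trial with no treatment effect, the exact discrete-time g-formula can converge to a nonzero effect, and in another trial it diverges exponentially. For an arbitrary regime, we construct finite recording plans that remove this bias, and an estimator that is consistent without any model or smoothness condition.

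**Keywords:** Causal Inference; Functional Data; Discretization; G-formula; Hellinger Distance.

## 1. Introduction

The g-formula of Robins (1986) adjusts for treatment-confounder feedback one step at a time. When treatment and confounders evolve continuously, there is no natural step. Ying (2024) therefore partitions the study period, intervenes on the treatment in each interval, and assumes that the resulting laws converge in total variation as the mesh shrinks. This is his "intervenable" assumption, and the limit is the target distribution.

These approximating laws are interpreted as discrete-time studies, but each of their steps conditions on the complete past trajectory. An actual discrete-time study has only finitely many readings. Dense readings determine the paths, so one might expect the two constructions to have the same limit. However, the number of adjustments grows as the error in each one shrinks. Ying allows regimes that include point processes, stationary processes and Gaussian processes. We ask which of them survive the passage from segments to readings.

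Discretization bias itself is well documented. Zhang et al. (2011) study the failure of sequential randomization when covariates are observed at discrete times, and Adams et al. (2020) study coarsenings of a finest grid. The closest result is that of Sun and Crawford (2023), who prove that the bias of the g-formula vanishes in a bivariate linear diffusion under deterministic treatment plans. They leave nonlinear and non-Markov data open. Ying (2024) likewise leaves consistent estimation from discrete observations open. For marked point processes, Ryalen et al. (2026) give an identification theory, and Ohlendorff et al. (2026) derive continuous-time exchangeability from randomization on all fine grids, under regularity conditions on the intensities. To our knowledge, the role of the regime in discretization has not been examined.

There are related phenomena in linear systems. Sampling distorts lag relations and can create spurious Granger causality (Sims, 1971; Barnett and Seth, 2017). Finite differences of an integrated diffusion produce bias factors that persist at high frequency (Gloter, 2000). Fast sampling can also create unstable zeros (Åström et al., 1984). Our two Gaussian counterexamples are causal counterparts of these effects.

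In this paper we characterize the regimes for which the ordinary g-formula is asymptotically correct (Theorem 1). The data may be nonlinear, non-Markov and infinite-dimensional, and need have neither densities nor intensities. For these regimes, the assumptions defining the target are equivalent to convergence of the usual discrete-time weights (Theorem 2). We compute the failure for two smooth regimes (Theorem 3). Finally, we show that additional treatment readings repair every regime and permit consistent estimation (Theorem 4).

The proofs trap the weights between two expectation inequalities. This device comes from uniqueness and stability arguments for numéraires (Kardaras, 2010; Larsson et al., 2025). The link between Hellinger sums and likelihood ratios is classical (Kabanov et al., 1986). We prove the forms that we need.

## 2. Causal Identification from Discrete Readings

Consider a study on $[0,\tau]$.

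- The treatment $A$ and confounders $L$ are càdlàg processes with values in Polish spaces. Their joint law is $\mathbb P$, with expectation $\mathbb E$. The outcome $Y$ is a function of $L(\tau)$.
- $\bar A(t)$ and $\bar L(t)$ are the paths up to time $t$, and $\bar A=\bar A(\tau)$. Put $\mathscr A_t=\sigma\{\bar A(t)\}$ and $\mathscr F_t=\sigma\{\bar A(t),\bar L(t)\}$.
- A partition $\Delta=\{0=t_0<\dots<t_K=\tau\}$ has mesh $|\Delta|$. Histories with index $-1$ are empty.
- A regime $\mathbb G$ is a probability law for $\bar A$. Signed regimes appear in Corollary 1.
- For a measure $\mathbb Q$, we write $\mathbb Q(X)$ and $\mathbb Q(X\mid\cdot)$ for expectations. Conditional laws are fixed regular versions.
- A law $\mathbb Q$ is a *$\mathbb G$-trial* if $\bar A$ has law $\mathbb G$ and $\mathbb Q(\bar A\in\cdot\mid\mathscr F_t)=\mathbb G(\cdot\mid\mathscr A_t)$ for all $t$. In a trial, treatment follows the regime without feedback from the confounders.

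### 2.1. Assumptions and the sampled g-formula

The partition formula of Ying (2024) is

$$
\mathbb P_{\Delta,\mathbb G}(\mathrm d\bar a\,\mathrm d\bar l)=\prod_{j=0}^K\mathbb G\{\mathrm d\bar a(t_j)\mid\bar a(t_{j-1})\}\,\mathbb P\{\mathrm d\bar l(t_j)\mid\bar a(t_j),\bar l(t_{j-1})\}.\tag{1}
$$

**Assumption 1 (Intervenable)** *As $|\Delta|\to0$, the laws $\mathbb P_{\Delta,\mathbb G}$ converge in total variation to a law $\mathbb P_{\mathbb G}$.*

**Assumption 2 (Two-sided positivity)** *$\mathbb P_{\mathbb G}$ and $\mathbb P$ are mutually absolutely continuous.*

Write $W=\mathrm d\mathbb P_{\mathbb G}/\mathrm d\mathbb P$ for the terminal value of Ying's inverse probability weighting process. The target is $\psi(\nu)=\mathbb E\{W\nu(Y)\}$. It is a causal mean whenever $\mathbb P_{\mathbb G}$ is the counterfactual law, but our proofs use no counterfactual assumption. Ying requires only $\mathbb P_{\mathbb G}\ll\mathbb P$, and Example 2 shows why we require more.

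Every $\mathbb G$-trial satisfies both assumptions, with $W=1$. They also allow general feedback.

**Example 1 (Bounded feedback)** *Let $\mathbb G$ be Wiener measure, $\mathbb Q$ any $\mathbb G$-trial, and $b$ a bounded, left-continuous, $\mathscr F_t$-adapted process. Set $\mathrm d\mathbb P/\mathrm d\mathbb Q=\exp(\int b\,\mathrm dA-\frac12\int b^2\mathrm dt)$, so that the dose has drift $b$. Both assumptions hold with $\mathbb P_{\mathbb G}=\mathbb Q$; see Appendix A.1.*

**Definition 1 (Recording plan)** *A plan consists of a partition and of records $A_j$, $L_j$ with values in standard Borel spaces. These are measurable functions of $\bar A(t_j)$ and $\bar L(t_j)$, respectively. The standard plan is $A_j=A(t_j)$, $L_j=L(t_j)$.*

*A sequence of plans is dense if its meshes tend to zero and, in the $n$th plan, $A_j$ determines $q_n\{A(t_j)\}$ and $L_j$ determines $q_n\{L(t_j)\}$. Here $q_n$ denotes, on each state space, a measurable map such that $q_n(x_n)\to x$ whenever $x_n\to x$.*

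The identity is one choice of $q_n$. Another is rounding to the nearest of the first $n$ points of a fixed dense sequence.

Three conditional laws of $A_j$ will matter:

$$
\pi_j=\mathbb P(\cdot\mid A_{0:j-1},L_{0:j-1}),\qquad g_j=\mathbb G(\cdot\mid A_{0:j-1}),\qquad\gamma_j=\mathbb G(\cdot\mid\mathscr A_{t_{j-1}}).
$$

For probability measures $\mu$ and $\lambda$, let $[\mu:\lambda]\in[0,\infty]$ be the ratio of their densities with respect to $\mu+\lambda$, chosen to sum to one. It is a version of $\mathrm d\mu/\mathrm d\lambda$ when $\mu\ll\lambda$.

**Definition 2 (Sampled g-formula)** *The sampled g-formula law and its weight are*

$$
\mathbb S=\prod_{j=0}^K g_j(\mathrm da_j)\,\mathbb P(\mathrm dl_j\mid a_{0:j},l_{0:j-1}),\qquad V=\prod_{j=0}^K[g_j:\pi_j](A_j).\tag{2}
$$

*For the $n$th plan, write $\mathbb S_n$, $V_n$ and $\psi_n(\nu)=\mathbb E\{V_n\nu(Y)\}$.*

The weight $V$ is the density of the absolutely continuous part of $\mathbb S$ with respect to the observed law of the records. For standard plans, $\psi_n$ is therefore the usual discrete-time g-formula, with histories unsupported by the data given no mass. For bounded $\nu$, that convention is immaterial in the limit when $\mathbb EV_n\to1$.

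### 2.2. A necessary and sufficient condition

**Definition 3 (Prediction loss)** *The prediction loss of a plan is*

$$
D=\sum_{j=0}^Kd_j,\qquad d_j=1-\int\sqrt{\mathrm dg_j\,\mathrm d\gamma_j}.
$$

*The regime is stable if, for standard plans, $D\to0$ in $\mathbb G$-probability as $|\Delta|\to0$.*

The loss measures how much the unrecorded part of the treatment history would improve predictions of the next record. It involves neither $\mathbb P$ nor $L$, so it can be examined before any data are collected.

**Theorem 1 (Convergence of the sampled g-formula)** *Fix a regime $\mathbb G$ and standard plans with meshes tending to zero. The following are equivalent.*

1. *$D_n\to0$ in $\mathbb G$-probability.*
2. *$\mathbb E|V_n-W|\to0$ for every data law satisfying Assumptions 1 and 2.*
3. *$\sup_{|\nu|\le1}|\psi_n(\nu)-\psi(\nu)|\to0$ for every $\mathbb G$-trial with real-valued $L$ and $Y=L(\tau)$.*

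*Moreover, statement 1 implies statement 2 for every dense sequence of plans.*

No rate of approximation is required of the confounders, although the readings may leave residual confounding at every step. Under statement 1, its total contribution vanishes.

Formulas (1) and (2) are linear in the regime. For a signed regime $f\mathbb G$ with $f\in L^1(\mathbb G)$, the target weight is thus $f(\bar A)W$. The sampled weight is $f_nV_n$, where $f_n=\mathbb G(f\mid A_{0:K})$.

**Corollary 1 (Dominated regimes and contrasts)** *Under Assumptions 1 and 2, if $D_n\to0$ in $\mathbb G$-probability along dense plans, then $\mathbb E|f_nV_n-f(\bar A)W|\to0$.*

For binary treatment, take $\mathbb G$ to be a two-state Markov chain that can start in either state. The two constant paths are atoms of $\mathbb G$, so the corollary covers "always treated" versus "never treated".

**Proposition 1 (Stable and unstable regimes)**

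*(a) Every regime that is absolutely continuous with respect to a stable regime is stable. In particular, every regime dominated by a Markov law is stable.*

*(b) A self-similar regime with values in $\mathbb R^d$ and $A(0)=0$ is stable if and only if it is Markov.*

*(c) Let $0<t<\tau$. Suppose a real variable $\xi$ is $\mathbb G$-almost surely both a function of $\bar A(t)$ and a function of $\{A(s):s\ge t\}$. If its conditional law given any finite set of readings in $[0,t]$ is almost surely atomless, then $\mathbb G$ is not stable.*

Part (a) includes Brownian motion with a bounded path-dependent drift, and finite-state treatments with bounded path-dependent switching rates. By (b), fractional Brownian motion is stable only at Hurst index $1/2$.

Part (c), with $\xi=A'(t)$, excludes every nondegenerate stationary Gaussian regime that has a spectral density and differentiable paths. For such a process, $A'(t)$ is not a linear combination of finitely many readings.

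For stable regimes, the assumptions themselves can be stated in terms of ordinary discrete-time weights.

**Theorem 2 (Intervenability from readings)** *Let $\mathbb G$ be stable. Assumptions 1 and 2 hold if and only if the standard weights $V_\Delta$ converge in $L^1(\mathbb P)$, as $|\Delta|\to0$, to an almost surely positive variable with mean one. The limit is then $W$.*

One-sided positivity would not suffice in either theorem, even for a deterministic regime.

**Example 2 (A scheduled visit)** *Let $\tau=1$, let $U$ be uniform on $(1/4,1/2)$, and let $C$ be an independent fair coin in $\{0,1\}$. Put*

$$
L(t)=1(t\ge U)+1(t\ge2U),\qquad A(t)=C\,1(t\ge2U).
$$

*Let $\mathbb G$ be "never treated", so that $D=0$. If $|\Delta|<1/4$, the path reveals $U$ before the interval containing $2U$ begins. Hence Assumption 1 holds with $W=2\cdot1(C=0)$.*

*On the grid $j/n$, with $n$ divisible by four, the readings leave two equally likely intervals for $2U$. On $\{C=0\}$, the weight is $4/3$ if $2U$ falls in the first and $8/3$ otherwise. Thus $\mathbb E|V_n-W|=1/3$.*

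### 2.3. Failure in randomized trials

Instability can affect ordinary moments on equally spaced grids. Let $\tau=1$ and $t_j=j/n$, use standard plans, and let $B_1,B_2$ be independent standard Brownian motions.

**Theorem 3 (A spurious effect and a divergence)**

*(a) Let the cumulative dose be $A(t)=\int_0^tB_1(s)\,\mathrm ds$. Let $L$ consist of a monitored marker $M=A'+B_2$ and the outcome $Y=B_2(1)$, recorded only at the end. Let $\mathbb G_\theta$ be the law of $A(t)+\theta t^2/2$. Assumptions 1 and 2 hold for every $\mathbb G_\theta$, and the target mean of $Y$ is zero. Nevertheless,*

$$
\mathbb S_n(Y)\longrightarrow-\frac{\theta}{1+\sqrt6}.
$$

*(b) Let $A''=B_1$ with $A(0)=A'(0)=0$. Take $L=(A',A'')$, $Y=A''(1)$, and $\mathbb G$ equal to the law of $A$. The data form a $\mathbb G$-trial and the target mean of $Y^2$ is one, but $\mathbb S_n(Y^2)\ge4^n$ for all large $n$.*

In (a), the outcome is independent of the entire treatment path, and discrete-time positivity holds on every grid. The marker is a common effect of the unrecorded dosing rate and of $B_2$. Conditioning on it introduces a small bias at each step, and these biases accumulate. In contrast with the g-null paradox (Robins and Wasserman, 1997), no model is misspecified.

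### 2.4. Recording plans and estimation for arbitrary regimes

Since the prediction loss concerns only treatment, better treatment records can remove it. The confounders need not be read more often.

**Theorem 4 (Consistent estimation for every regime)** *Fix any regime $\mathbb G$ and any partitions with meshes tending to zero. There is a dense sequence of plans on these partitions, chosen without knowledge of $\mathbb P$, such that:*

- *$L_j$ is a finite-valued function of $L(t_j)$;*
- *$A_j$ is a finite-valued function of finitely many treatment readings in $[0,t_j]$;*
- *$\mathbb G(D_n)\le1/n$.*

*Let $m_n$ be the number of possible complete records $O=(A_{0:K},L_{0:K})$. Observe $N_n$ independent subjects, where $m_n/N_n\to0$, and obtain $\hat V_n$ from (2) by replacing each $\pi_j$ with sample proportions. Under Assumptions 1 and 2, for every bounded measurable $\nu$,*

$$
\frac1{N_n}\sum_{i=1}^{N_n}\hat V_n(O_i)\nu(Y_i)\longrightarrow\psi(\nu)\quad\text{in }L^1.
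$$

## 3. Discussion

We have characterized the regimes for which refining the grid guarantees a correct discrete-time analysis. A regime dominated by a Markov law is safe for every data law satisfying the two assumptions. With a smooth random dose, a fine grid may not suffice, because a marker can reveal features of the treatment history that the treatment readings omit. Theorem 4 shows that these features can always be recorded well enough.

The results have limits. Necessity in Theorem 1 concerns a guarantee over all studies, uniformly over bounded outcome functions. A particular mean in a particular study may converge under an unstable regime. Theorem 4 gives no rate and no bound on the number of additional readings. Finally, a deterministic plan for a diffusion treatment violates positivity, so our results do not contain the linear result of Sun and Crawford (2023). Rates, informative observation times and measurement error remain open.

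## Appendix A. Proofs

### A.1. Preliminaries

We use the conventions $0\cdot\infty=0$ and $0/0=0$, and choose densities of kernels to be jointly measurable. For $u\ge0$,

$$
\int u\,[\mu:\lambda]\,\mathrm d\lambda\le\int u\,\mathrm d\mu.\tag{3}
$$

For a given plan, define $\rho=\prod_j[g_j:\gamma_j](A_j)$. Successive conditioning gives $\mathbb G(\rho)\le1$ and $\mathbb EV\le1$.

Let $\mathbb Q$ be equivalent to $\mathbb P$. Suppose that it is either a $\mathbb G$-trial or the law (1) on the plan's partition. In both cases $A_j$ has conditional law $\gamma_j$ given $\mathscr F_{t_{j-1}}$. Two applications of (3) give $\int[g_j:\gamma_j][\pi_j:g_j]\,\mathrm d\gamma_j\le1$. Conditioning from the last step to the first yields

$$
\mathbb Q(\rho/V)\le1.\tag{4}
$$

**Lemma 1** *Let $X>0$ and $X_n,U_n,U_n'\ge0$ be finite random variables, with $U_n\to1/X$ and $U_n'\to X$ in probability. If $\mathbb E(X_nU_n)\le1$ and $\mathbb E(U_n'/X_n)\le1$, then $X_n\to X$ in probability. If also $\mathbb EX_n\le\mathbb EX<\infty$, the convergence holds in $L^1$.*

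*Proof.* Put $a_n=X_nU_n$ and $b_n=U_n'/X_n$. Since $b_n$ is almost surely finite, $U_n'=0$ wherever $X_n=0$. Hence $a_nb_n=U_nU_n'\to1$. By Fatou's lemma,

$$
\mathbb E(\sqrt{a_n}-\sqrt{b_n})^2\le2-2\mathbb E\sqrt{a_nb_n}\to0.
$$

Thus $a_n\to1$, so $X_n\to X$. The last assertion is Scheffé's lemma. ∎

**Lemma 2** *Under $\mathbb G$, $D_n\to0$ in probability if and only if $\rho_n\to1$ in probability. The same holds when the sum and product are restricted to the steps after a fixed time.*

*Proof.* Put $y_j=[g_j:\gamma_j](A_j)^{1/2}$. Given $\mathscr A_{t_{j-1}}$, the mean of $y_j$ is $1-d_j$, and the mean of $(y_j-1)^2$ is at most $2d_j$. For $\delta>0$, the indicators $I_j=1(d_0+\dots+d_j\le\delta)$ are predictable. Therefore

$$
\mathbb G\Big\{\sum_jI_j(y_j-1)^2\Big\}\le2\delta,\qquad\mathbb G\Big[\Big\{\sum_jI_j(y_j-1+d_j)\Big\}^2\Big]\le2\delta.
$$

If $D_n\to0$, all the $I_j$ equal one with probability tending to one. As $\delta$ is arbitrary, both $\sum_j(y_j-1)^2$ and $\sum_j(y_j-1)$ tend to zero. Hence $\prod_jy_j\to1$.

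Conversely, suppose $\rho_n\to1$. Consider the supermartingale $\Pi_j=y_0\cdots y_j$, with $\Pi_{-1}=1$. By Fatou's lemma,

$$
\mathbb G\Big(\sum_j\Pi_{j-1}d_j\Big)=1-\mathbb G(\Pi_K)\to0.
$$

Stopping when $\Pi_j$ first falls below $1/2$ gives $\mathbb G(\min_j\Pi_j<1/2)\le2\mathbb G\{(1-\Pi_K)^+\}\to0$. Hence $D_n\to0$. The argument is unchanged if the early steps are omitted. ∎

**Lemma 3** *Let $\mathbb Q$ be a $\mathbb G$-trial equivalent to $\mathbb P$. For every partition, $\mathbb P_{\Delta,\mathbb G}=W_\Delta\mathbb P$ with $1/W_\Delta=\prod_j\epsilon_j$. Here $\epsilon_j>0$ is $\mathscr F_{t_{j-1}}\vee\mathscr A_{t_j}$-measurable and $\mathbb Q(\epsilon_j\mid\mathscr F_{t_{j-1}})=1$. In particular, $\mathbb Q(1/W_\Delta)=1$.*

*Proof.* With $Z=\mathrm d\mathbb P/\mathrm d\mathbb Q$, set

$$
\epsilon_j=\frac{\mathbb Q(Z\mid\mathscr F_{t_{j-1}}\vee\mathscr A_{t_j})}{\mathbb Q(Z\mid\mathscr F_{t_{j-1}})}.
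$$

By Bayes' rule and the trial property, the $\mathbb P$-law of $\bar A(t_j)$ given $\mathscr F_{t_{j-1}}$ has the positive density $\epsilon_j$ with respect to the corresponding kernel of $\mathbb G$. Substitute this in (1), inductively in $j$. ∎

*Verification of Example 1.* Let $Z_\Delta$ be the exponential in the example, with $b$ replaced by $b(t_{j-1})$ on $(t_{j-1},t_j]$. By the Itô isometry, $Z_\Delta\to Z=\mathrm d\mathbb P/\mathrm d\mathbb Q$ in probability. Successive conditioning in (1) gives $\mathbb E(W_\Delta Z_\Delta)=1$, and Lemma 3 gives $\mathbb E(Z^{-1}/W_\Delta)=1$. By Lemma 1, $W_\Delta\to Z^{-1}$ in $L^1(\mathbb P)$. ∎

### A.2. Proofs of Theorem 1 and Corollary 1

**Statement 1 implies statement 2.** We treat any dense sequence of plans. Put $\mathbb Q=\mathbb P_{\mathbb G}$.

*Step 1: $\mathbb Q$ is a trial.* Each law (1) has treatment marginal $\mathbb G$. If $t\in\Delta$, then for bounded $\mathscr F_t$-measurable $u$ and bounded $\mathscr A_\tau$-measurable $\phi$,

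$$
\mathbb P_{\Delta,\mathbb G}(u\phi)=\mathbb P_{\Delta,\mathbb G}\{u\,\mathbb G(\phi\mid\mathscr A_t)\}.
$$

Both properties pass to the total variation limit along partitions containing $t$. Thus $\mathbb Q$ is a $\mathbb G$-trial. By (4) and Lemma 2,

$$
\mathbb E(W\rho_n/V_n)\le1,\qquad W\rho_n\to W\text{ in probability}.\tag{5}
$$

*Step 2: the records recover each fixed history.* Let $T$ consist of $0$, $\tau$, and the times at which $(A,L)$ is almost surely continuous. Its complement is countable. Let $\mathscr F_t^n$ be generated by all records with $t_j\le t$, and $\mathscr A_t^n$ by the treatment records among them. For $t\in T$ and integrable $\mathscr F_t$-measurable $\xi$, we claim that

$$
\mathbb Q(\xi\mid\mathscr F_t^n)\to\xi\quad\text{in }L^1(\mathbb Q).\tag{6}
$$

Indeed, for $s\in T$, applying $q_n$ to the values at the last grid point not exceeding $s$ gives variables that converge almost surely to $(A(s),L(s))$. This proves (6) for bounded continuous functions of finitely many such coordinates with $s\le t$. By right-continuity of the paths, these functions are dense in $L^1(\mathscr F_t,\mathbb Q)$. The same argument gives (6) with $\mathscr A$ in place of $\mathscr F$.

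*Step 3: the opposite inequality.* Fix a partition $\Gamma=\{s_0,\dots,s_m\}\subset T$, and let $\epsilon_i$ be its factors from Lemma 3. Each $\epsilon_i$ is an $L^1(\mathbb Q)$ limit of finite sums $u=\sum_k1_{B_k}\phi_k$, where $B_k\in\mathscr F_{s_{i-1}}$ and $\phi_k\ge0$ is bounded and $\mathscr A_{s_i}$-measurable. For such a sum, define the nonnegative functions of the records

$$
u^n=\sum_k\mathbb Q(B_k\mid\mathscr F^n_{s_{i-1}})\,\mathbb G(\phi_k\mid\mathscr A^n_{s_i}),\qquad
c^n=\sum_k\mathbb Q(B_k\mid\mathscr F^n_{s_{i-1}})\,\mathbb G(\phi_k\mid\mathscr A^n_{s_{i-1}}).
$$

By (6) and the trial property, $u^n\to u$ and $c^n\to\mathbb Q(u\mid\mathscr F_{s_{i-1}})$ in $L^1(\mathbb Q)$. Under $\mathbb S_n$, treatment records follow $\mathbb G$ without reference to earlier confounder records. Hence $\mathbb S_n(u^n\mid\mathscr F^n_{s_{i-1}})=c^n$ exactly.

Let $u$ approach $\epsilon_i$ sufficiently slowly with $n$. This gives $u_i^n\to\epsilon_i$ and $c_i^n\to1$ in probability, with the same exact identity. Put $U_n^\Gamma=\prod_iu_i^n/c_i^n$, taking a factor to be zero when its denominator is zero. Then $U_n^\Gamma\to1/W_\Gamma$ in probability, and successive conditioning gives

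$$
\mathbb E(V_nU_n^\Gamma)\le\mathbb S_n(U_n^\Gamma)\le1.
$$

By Assumption 1, $W_\Gamma\to W$ as $|\Gamma|\to0$. Letting $|\Gamma|\to0$ sufficiently slowly with $n$, we obtain variables $U_n\ge0$ such that

$$
\mathbb E(V_nU_n)\le1,\qquad U_n\to1/W\text{ in probability}.\tag{7}
$$

Lemma 1, applied to (5) and (7), proves statement 2.

**Statement 2 implies statement 3.** The supremum is at most $\mathbb E|V_n-W|$.

**Statement 3 implies statement 1.** For each of the countably many grid times $t$, choose a countable family of events generating $\mathscr A_t$. Enumerate all the resulting time-event pairs as $(s_k,B_k)$. Draw $\bar A$ from $\mathbb G$ and put

$$
L(t)=\sum_{k\ge1}3^{-k}\,1_{B_k}\,1(s_k\le t).
$$

This process is càdlàg and adapted to $\mathscr A_t$, so the data form a $\mathbb G$-trial. Its ternary digits show that $\sigma\{L(t)\}=\mathscr A_t$ at every grid time. Consequently $\pi_j=\gamma_j$, and $V_n=\rho_n$ is a function of $Y=L(\tau)$. The supremum in statement 3 is then $\mathbb G(|\rho_n-1|)$. Apply Lemma 2. ∎

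**Corollary 1.** By (6) and Theorem 1, $f_nV_n\to fW$ in probability. Also,

$$
\mathbb E|f_nV_n|\le\mathbb S_n(|f_n|)=\mathbb G(|f_n|)\le\mathbb G(|f|)=\mathbb E|fW|.
$$

Scheffé's lemma gives convergence in $L^1$. ∎

### A.3. Proof of Proposition 1

(a) Let $\mathbb G'=f\mathbb G$ with $\mathbb G$ stable, and use primes for the objects associated with $\mathbb G'$. Three applications of (3) give

$$
\int[g_j:\gamma_j][g_j':g_j][\gamma_j':g_j']\,\mathrm d\gamma_j\le1.
$$

The product over $j$ of these integrands therefore has $\mathbb G$-mean at most one. It equals $\rho_nf_n/\rho_n'$ almost surely under $\mathbb G'$. Hence

$$
\mathbb G'\Big(\frac{\rho_nf_n/f}{\rho_n'}\Big)\le1,\qquad\mathbb G'(\rho_n')\le1.
$$

By Lemma 2 and the argument for (6), $\rho_nf_n/f\to1$ in $\mathbb G'$-probability. Lemma 1 gives $\rho_n'\to1$, and Lemma 2 gives stability. A Markov law is stable because $g_j=\gamma_j$.

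(b) Fix $0<s<t\le\tau$, and use partitions that begin with $0,cs,ct$ and have mesh tending to zero as $c\downarrow0$. By self-similarity, the law of $d_2$ does not depend on $c$. Stability forces $d_2=0$. Thus the law of $A(t)$ given $\mathscr A_s$ depends only on $A(s)$, which is the Markov property. The converse follows from (a).

(c) Take a partition of $[0,t]$ with mesh at most $1/n$, and let $Z$ be its readings. Take a second treatment path with the same conditional law given $Z$, conditionally independent of the first. Mark functions of this copy with a star. Since the conditional law of $\xi$ is atomless, some $\delta>0$ satisfies $\Pr(|\xi-\xi^*|\le2\delta)\le1/n$.

Add points after $t$ so that the mesh is at most $1/n$ and some function $\hat\xi$ of the readings satisfies $\mathbb G(|\hat\xi-\xi|>\delta)\le1/n$. Let $\rho_n^+$ be the product of the factors of $\rho_n$ with $t_j>t$.

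Apply (3) to these factors from last to first. Given $\mathscr A_t$, the $\rho_n^+$-weighted law of the later readings is then bounded above by their conditional law given $Z$. Consequently

$$
\mathbb G\{\rho_n^+\,1(|\hat\xi-\xi|\le\delta)\}\le\Pr(|\hat\xi^*-\xi|\le\delta)\le2/n.
$$

If $\mathbb G$ were stable, the integrand would tend to one in probability by Lemma 2. This contradicts Fatou's lemma. ∎

### A.4. Proof of Theorem 2

Theorem 1 gives one direction. For the other, let $V_\Delta\to V_*>0$ in $L^1$, with $\mathbb EV_*=1$, and put $\mathbb Q=V_*\mathbb P$. On the records, the total variation norm of $\mathbb S_\Delta-\mathbb Q$ is at most $\mathbb E|V_\Delta-V_*|+1-\mathbb EV_\Delta$, which tends to zero.

Let $u$ be a bounded function of finitely many readings up to time $t$, and $\phi$ a bounded function of finitely many treatment readings. Take nested partitions with vanishing mesh that contain $t$ and all these reading times. Then

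$$
\mathbb S_n(\phi)=\mathbb G(\phi),\qquad\mathbb S_n(u\phi)=\mathbb S_n\{u\,\mathbb G(\phi\mid\mathscr A_t^n)\}.
$$

The first identity shows that $\mathbb Q$ has treatment marginal $\mathbb G$. Martingale convergence in the second gives $\mathbb Q(u\phi)=\mathbb Q\{u\,\mathbb G(\phi\mid\mathscr A_t)\}$. By a monotone class argument, $\mathbb Q$ is a $\mathbb G$-trial.

Lemma 3, and (4) applied to $\mathbb P_{\Delta,\mathbb G}$, now give

$$
\mathbb E(V_*/W_\Delta)=1,\qquad\mathbb E(W_\Delta\rho_\Delta/V_\Delta)\le1.
$$

By stability and Lemma 2, $\rho_\Delta/V_\Delta\to1/V_*$ in probability. Lemma 1 yields $W_\Delta\to V_*$ in $L^1$. Both assumptions therefore hold, with $\mathbb P_{\mathbb G}=\mathbb Q$. ∎

### A.5. Proof of Theorem 3

Put $h=1/n$. In both parts, $g_j$ and $\pi_j$ are nondegenerate Gaussian laws for $j\ge1$, so $\mathbb S_n=V_n\mathbb P$ on the records.

(a) The data form a $\mathbb G_0$-trial. By the Cameron–Martin formula, $\mathbb G_\theta=f\mathbb G_0$ with $f=\exp\{\theta A'(1)-\theta^2/2\}$. Thus $\mathbb P_{\Delta,\mathbb G_\theta}=f\mathbb P$ for every partition. Both assumptions hold, and $\mathbb E(fY)=0$ by independence.

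Under $\mathbb P$, let $r_j$ and $hp_j$ be the conditional mean and variance of $A'(t_j)$ given $(A_{0:j},M_{0:j})$. Then $r_0=p_0=0$. Put $x_j=(A_j-A_{j-1})/h$. Given the records through step $j-1$, the vector

$$
(x_j-r_{j-1},\ A'(t_j)-r_{j-1},\ M_j-M_{j-1})
$$

is centered Gaussian with covariance

$$
h\begin{pmatrix}p+\frac13&p+\frac12&\frac12\\p+\frac12&p+1&1\\\frac12&1&2\end{pmatrix},\qquad p=p_{j-1}.
$$

Conditioning the second coordinate on the other two gives

$$
p_j=p+\frac12-\frac{(p+1/4)^2}{p+5/24}=\frac{5p+1}{24p+5}.
$$

This map is increasing, so $p_j$ increases to its positive fixed point $1/\sqrt{24}$.

Conditioning on the first coordinate alone gives

$$
\begin{aligned}
\mathbb E(r_j-r_{j-1}\mid A_{0:j},M_{0:j-1})&=k_j(x_j-r_{j-1}),\\
\mathbb E(M_j-M_{j-1}\mid A_{0:j},M_{0:j-1})&=\frac{k_j(x_j-r_{j-1})}{1+2p_{j-1}},
\end{aligned}
$$

where $k_j=(p_{j-1}+1/2)/(p_{j-1}+1/3)\in(1,3/2]$. Regard $r_j$ as a fixed function of the records. Both identities then hold under $\mathbb S_n$ as well, because $\mathbb S_n$ keeps the confounder kernels of $\mathbb P$.

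Let $\mu_j=\mathbb S_n(r_j)$ and $e_j=\mu_j-\theta t_j$. Since $\mathbb S_n(x_j)=\theta(t_j-h/2)$,

$$
e_j=(1-k_j)e_{j-1}+\theta h(k_j/2-1),\qquad e_0=0.
$$

By induction $|e_j|\le|\theta|h$. Thus $\mu_n\to\theta$ and $|\mu_j-\mu_{j-1}|\le3|\theta|h$. The sequence $p_j$ does not depend on $n$, so Cesàro convergence gives

$$
\mathbb S_n(M_n)=\sum_{j=1}^n\frac{\mu_j-\mu_{j-1}}{1+2p_{j-1}}\longrightarrow\frac{\theta}{1+1/\sqrt6}.
$$

Finally, $\mathbb E(Y\mid A_{0:n},M_{0:n})=M_n-r_n$, and $\mathbb S_n$ keeps this conditional mean. Hence $\mathbb S_n(Y)=\mathbb S_n(M_n)-\mu_n\to-\theta/(1+\sqrt6)$.

(b) The confounders are functions of the treatment history, so the data form a trial. Put

$$
x_j=h^{-5/2}(A_j-A_{j-1}),\qquad z_j=\big(h^{-3/2}A'(t_j),\ h^{-1/2}A''(t_j)\big)^\top.
$$

Under $\mathbb P$,

$$
x_j=(1,\tfrac12)z_{j-1}+\eta_0,\qquad z_j=\begin{pmatrix}1&1\\0&1\end{pmatrix}z_{j-1}+\begin{pmatrix}\eta_1\\\eta_2\end{pmatrix}.
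$$

Here $(\eta_0,\eta_1,\eta_2)$ is independent of the past and has the nondegenerate law of $\int_0^1(u^2/2,u,1)\,\mathrm dB_1(u)$. The variance of $\eta_0$ is $1/20$, and its covariances with $\eta_1$ and $\eta_2$ are $1/8$ and $1/6$. The confounder kernel is therefore

$$
z_j=Fz_{j-1}+\begin{pmatrix}5/2\\10/3\end{pmatrix}x_j+\zeta_j,\qquad F=\begin{pmatrix}-3/2&-1/4\\-10/3&-2/3\end{pmatrix}.
$$

The centered Gaussian errors $\zeta_j$ have a fixed nonsingular covariance. Under $\mathbb S_n$, they are independent of each other and of all treatment records.

The eigenvalues of $F$ are $(-13\pm\sqrt{145})/12$, and the larger modulus exceeds $2.08$. The row vector $(0,1)$ is not a left eigenvector, so it has a nonzero component along both left eigenvectors. Keeping only the contribution of $\zeta_1$, we obtain constants $c,c'>0$ such that

$$
\mathbb S_n(Y^2)\ge ch\,\|(0,1)F^{n-1}\|^2\ge c'n^{-1}(2.08)^{2n}.
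$$

This exceeds $4^n$ for all large $n$. ∎

### A.6. Proof of Theorem 4

*The plans.* Take finite rounding maps $q_n$ and put $L_j=q_n\{L(t_j)\}$. We construct the treatment records backwards, starting from $A_K=q_n\{A(\tau)\}$.

Suppose that $A_j$ has been chosen. The $\sigma$-algebra $\mathscr A_{t_{j-1}}$ is generated by an increasing sequence of finite $\sigma$-algebras, each depending on finitely many readings and determining $q_n\{A(t_{j-1})\}$. By martingale convergence, we can choose $A_{j-1}$ to generate one of them so that

$$
\sum_x\big\|\mathbb G(A_j=x\mid\mathscr A_{t_{j-1}})-\mathbb G(A_j=x\mid A_{j-1})\big\|_{L^2(\mathbb G)}\le\frac1{nK}.
$$

Once all records are chosen, conditioning on $A_{0:j-1}$ instead of $A_{j-1}$ can only reduce these projection errors. Since $d_0=0$ and $d_j\le\frac12\sum_x|g_j(x)-\gamma_j(x)|$, we have $\mathbb G(D_n)\le1/n$. Theorem 1 gives $V_n\to W$ in $L^1$.

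*The estimator.* Factor the probability mass function of $O$ as $p=\pi\ell$, where $\pi$ is the product of the treatment kernels and $\ell$ is the product of the confounder kernels. Factor the empirical law in the same way, as $\hat p=\hat\pi\hat\ell$, completing undefined kernels arbitrarily.

Put $g=\prod_jg_j$, which is almost surely positive on observed records by Assumption 2. Then $V_n=g/\pi$ and $\hat V_n=g/\hat\pi$. Each of $\pi\hat\ell$, $\hat\pi\ell$ and $g\hat\ell$ is a probability mass function. By exchangeability of the subjects, evaluation at $O_1$ gives

$$
\mathbb E\Big(\frac{\hat V_n}{V_n}\Big)=\mathbb E\sum_{o:\hat p(o)>0}\pi\hat\ell\le1,\qquad
\mathbb E\Big(\frac{V_n\,p/\hat p}{\hat V_n}\Big)=\mathbb E\sum_{o:\hat p(o)>0}\hat\pi\ell\le1.
$$

In the same way, $\mathbb E\hat V_n(O_1)\le1$ and

$$
\mathbb E\Big|\frac{p(O_1)}{\hat p(O_1)}-1\Big|\le\mathbb E\sum_o|p(o)-\hat p(o)|\le\sqrt{m_n/N_n}\to0.
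$$

Let $W_i$ be the target weight of subject $i$. Apply Lemma 1 with $X_n=\hat V_n$, $U_n=1/V_n$ and $U_n'=V_np/\hat p$, all evaluated at $O_1$. This yields $\mathbb E|\hat V_n(O_1)-W_1|\to0$.

By exchangeability, the estimator differs from $N_n^{-1}\sum_iW_i\nu(Y_i)$ by a term tending to zero in $L^1$. The law of large numbers completes the proof. ∎
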